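# A Short Proof of Horizon-Independent Convergence of Clipped Gauss–Newton Iterations for Stable Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Time-parallel Gauss–Newton (GN) solvers are useful when their iteration count does not grow with the horizon. Nguyen and Cui recently proved such a guarantee for smooth closed loops that are globally asymptotically stable and locally exponentially stable. If the Jacobians are clipped at a sufficiently small cap, the iteration started at the equilibrium converges linearly, uniformly in the horizon and over compact sets of initial states and parameters. Their proof follows blocks of iterations against an auxiliary sequence. This letter gives a shorter, self-contained proof under the same hypotheses. We measure the distance between two states by summing the distances between their forward orbits. In this metric, every clipped step reduces the error by a fixed factor. The argument also allows any initial guess in a fixed ball and any sufficiently small matrices in place of the clipped Jacobians. Its only lemma also yields the accompanying local quadratic convergence and policy-gradient error bounds.

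**Index Terms—** Contraction metrics, Gauss–Newton method, nonlinear control, parallel computing, policy gradient.

## I. Introduction

Tuning a feedback controller by policy gradients requires many closed-loop trajectories, and a trajectory of length $T$ normally takes $T$ sequential steps. DEER [2] and DeepPCR [3] instead treat the whole trajectory as the root of a residual and apply Gauss–Newton (GN) iterations. Each iteration is an affine recursion, which can be evaluated in parallel depth $\mathcal O(\log T)$. The benefit therefore depends on how many iterations are needed.

At most $T$ iterations always suffice [4]. Rates are obtained in [5] by assuming bounds on Jacobian products along all candidate trajectories. Iterations with approximate Jacobians are put in a common form in [6], and a local horizon-independent rate for them is given in [7]. For differential equations, [8] proves geometric convergence of the Jacobi iteration under contraction assumptions.

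The closest work is that of Nguyen and Cui [1], whose only stability assumptions are global asymptotic stability (GAS) and local exponential stability (LES). They prove that full GN steps converge quadratically in a neighborhood of horizon-independent size. Their global result [1, Theorem 3.3] states that a sufficiently clipped iteration converges from the equilibrium at a horizon-independent linear rate. To our knowledge, theirs is the only existing proof. It uses Lyapunov matrices and invariant ellipsoids to show that some power $F^b$ of the closed-loop map contracts. It then compares each block of $b$ clipped steps with an auxiliary Jacobi sequence, bounding both the growth of the error and the drift between the two sequences.

In this letter, we remove the blocks by measuring the error in the metric
$$
d(u,v)=\sum_{j\ge0}|F^j(u)-F^j(v)| .
$$
Applying $F$ to both points deletes the first term of this sum. On bounded sets, that term is at least a fixed fraction of the total, and a small clipped correction gives back at most half of that fraction.

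The metric itself is a classical device. Summing along orbits is the converse Lyapunov construction that goes back to Massera [9], and incremental converse theorems appear in [10], [11]. Changing the metric to make a convergent map contractive is the subject of the converses to Banach's theorem [12], [13]. What we add is its use in the analysis of the clipped solver.

This letter makes two contributions.

1. We prove [1, Theorem 3.3] at full strength from one compactness lemma and one triangle inequality. The whole proof consists of Sections III-A and III-C. It also covers initial guesses in any fixed ball and arbitrary correction matrices below the cap.
2. From the same lemma, we recover the local convergence theorems and the gradient error bounds of [1] in Sections III-B and III-D.

No result of [1] is used in the proofs.

## II. Parallel State Evaluation for Nonlinear Systems

As in [1], we consider the closed loop
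$$
x_{k+1}=F_\theta(x_k):=f(x_k)+g(x_k)\pi(x_k,\theta), \tag{1}
$$
where $x_k\in\mathbb R^n$ and $\theta\in\mathbb R^p$. The maps $f,g,\pi$ are smooth, with $f(0)=0$ and $\pi(0,\theta)=0$. Hence $F_\theta(0)=0$ for every $\theta$.

**Definition 2.1.** A parameter $\theta$ is *admissible* if the origin is GAS and LES for (1).

Let $\Theta$ be a compact set of admissible parameters and $\Omega$ a compact set of initial states. The stability estimates are not assumed to be uniform in $\theta$. We call a constant *uniform* if it is independent of $T\ge1$, $x_0\in\Omega$, and $\theta\in\Theta$.

We write $F^j$ for the $j$-fold composition and $\nabla F^j$ for its Jacobian in the state, and we drop $\theta$ when it is fixed. The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $\mathbb B_\rho:=\{z:|z|\le\rho\}$. For stacked vectors we use the Euclidean norm $\|v\|_2$ and the norm $\|v\|_\infty:=\max_k|v_k|$, together with their induced operator norms.

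Let $s^*=(x_1,\dots,x_T)$ be the exact trajectory. For an estimate $s=(\xi_1,\dots,\xi_T)$ with $\xi_0:=x_0$, the residual and merit function are
$$
r(s):=\big(\xi_{k+1}-F(\xi_k)\big)_{k=0}^{T-1},\qquad \mathcal L(s):=\tfrac12\|r(s)\|_2^2 .
$$
The Jacobian of $r$ is $J(s)=I-\mathcal N(s)$, where $\mathcal N(s)$ has the blocks $\nabla F(\xi_k)$, $1\le k<T$, on its first subdiagonal and is zero elsewhere. We study iterations of the form
$$
\xi^{(i+1)}_{k+1}=F(\xi^{(i)}_k)+B^{(i)}_k\big(\xi^{(i+1)}_k-\xi^{(i)}_k\big),\qquad 0\le k<T, \tag{2}
$$
with $\xi_0^{(i)}=x_0$ for all $i$. Their errors are $e^{(i)}:=s^{(i)}-s^*$.

The choice $B_k^{(i)}=\nabla F(\xi_k^{(i)})$ gives the *full GN step* $s\mapsto s-J(s)^{-1}r(s)$. The *clipped GN iteration* of [1], with cap $a>0$, uses
$$
B_k^{(i)}=\frac{a\,\nabla F(\xi_k^{(i)})}{\max\{a,\|\nabla F(\xi_k^{(i)})\|_{\mathrm F}\}},\qquad \xi_1^{(0)}=\dots=\xi_T^{(0)}=0, \tag{3}
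$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. In particular, $|B_k^{(i)}|\le a$.

## III. Convergence Analysis of the Parallel State Solver

### A. Uniform Decay on Bounded Sets

Stability enters the analysis only through the following lemma. As in [1], the idea is that every orbit reaches a contracting neighborhood of the origin. Working with a power of $F$ lets us take this neighborhood to be a Euclidean ball.

**Lemma 3.1.** For every $\rho>0$, there are $C_\rho\ge1$ and $c_\rho\in(0,1)$ such that
$$
|\nabla F_\theta^j(z)|\le C_\rho c_\rho^j,\qquad |F_\theta^j(u)-F_\theta^j(v)|\le C_\rho c_\rho^j\,|u-v| \tag{4}
$$
for all $z,u,v\in\mathbb B_\rho$, $\theta\in\Theta$, and $j\ge0$.

*Proof.* The second bound follows from the first by the mean value inequality. By compactness, it suffices to prove the first in a neighborhood of each $(\bar z,\bar\theta)\in\mathbb B_\rho\times\Theta$ and take the largest constants over a finite subcover.

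By LES, there is an integer $\nu\ge1$ with $|F^\nu_{\bar\theta}(z)|\le|z|/4$ for all small $z$. Hence $|\nabla F^\nu_{\bar\theta}(0)|\le1/4$. By continuity, $|\nabla F_\theta^\nu|\le1/2$ on an open ball $U$ centered at the origin, for all $\theta$ in a bounded neighborhood $V$ of $\bar\theta$. For these $\theta$, the map $F^\nu_\theta$ fixes the origin and therefore sends $U$ into itself.

By GAS, $F^N_{\bar\theta}(\bar z)\in U$ for some $N$. Thus $F_\theta^N(z)\in U$ and $\theta\in V$ for all $(z,\theta)$ in a bounded open neighborhood $W$ of $(\bar z,\bar\theta)$. For $j=N+t\nu+\mu$ with $t\ge0$ and $0\le\mu<\nu$, the chain rule gives
$$
|\nabla F_\theta^j(z)|\le\Big(\sup_{U\times V}|\nabla F^\mu|\Big)\,2^{-t}\,\Big(\sup_W|\nabla F^N|\Big),\qquad (z,\theta)\in W .
$$
These suprema are finite by continuity, which also covers the finitely many $j<N$. Hence $|\nabla F_\theta^j(z)|$ is at most a constant times $2^{-j/\nu}$ on $W$. ∎

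Taking $u=x_0$ and $v=0$ in (4) shows that the exact states decay exponentially and lie in one fixed ball. Applying the lemma to that ball gives uniform constants $C\ge1$ and $c\in(0,1)$ with
$$
|x_k|\le Cc^k,\qquad |\nabla F^j(x_k)|\le Cc^j,\qquad j,k\ge0. \tag{5}
$$

### B. Local Convergence of the Full GN Iterations

Let $K$ be a compact convex set containing, in its interior, the closure of the set of all exact states. Let $L>0$ be a Lipschitz constant of $\nabla F_\theta$ on $K$ for all $\theta\in\Theta$.

The next theorem contains Lemma 3.2, Corollary 3.1, and Theorems 3.1 and 3.2 of [1]. We need the Neumann series used in [1], [5] only at the exact trajectory. The rest is the textbook analysis of Newton's method [14].

**Theorem 3.1.** There are uniform constants $M>0$ and $0<\eta\le1/(LM)$ such that, whenever $\|s-s^*\|_\infty\le\eta$,
$$
\|J(s)^{-1}\|_2\le M,\qquad \|J(s)^{-1}\|_\infty\le M,\qquad \tfrac12\|\nabla\mathcal L(s)\|_2^2\ge M^{-2}\mathcal L(s). \tag{6}
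$$
Full GN iterates started in this neighborhood stay in it and satisfy
$$
\|e^{(i+1)}\|_2\le\min\Big\{\tfrac12\|e^{(i)}\|_2,\ \tfrac{LM}2\|e^{(i)}\|_2^2\Big\},\qquad
\|r(s^{(i+1)})\|_2\le\tfrac{LM^2}2\|r(s^{(i)})\|_2^2 .
$$

*Proof.* Set $M:=2C/(1-c)$. Choose $\eta\le1/(LM)$ so that $K$ contains the closed $\eta$-neighborhood of all exact states. Let $\|\cdot\|$ denote either of the two norms. A matrix supported on one block diagonal has the norm of its largest block.

The blocks of $\mathcal N(s^*)^j$ are the matrices $\nabla F^j(x_k)$. By (5), $J(s^*)^{-1}=\sum_{j<T}\mathcal N(s^*)^j$ has norm at most $M/2$. Also,
$$
\|J(s)-J(s^*)\|\le L\|s-s^*\|_\infty\le1/M .
$$
Therefore $\|J(s)v\|\ge\|v\|/M$ for all $v$. Since $\nabla\mathcal L=J^\top r$, this proves (6).

For $s,s'\in K^T$, Taylor's formula in each block gives
$$
\|r(s')-r(s)-J(s)(s'-s)\|\le\tfrac L2\|s'-s\|_\infty\|s'-s\|. \tag{7}
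$$
For $s=s^{(i)}$ in the neighborhood and $s'=s^*$, the vector on the left is $J(s^{(i)})e^{(i+1)}$. Hence
$$
\|e^{(i+1)}\|\le\tfrac{LM}2\|e^{(i)}\|_\infty\|e^{(i)}\|\le\tfrac12\|e^{(i)}\| .
$$
This proves invariance and both error bounds. For $s'=s^{(i+1)}$, the vector on the left of (7) is $r(s^{(i+1)})$, and $\|s'-s\|_2\le M\|r(s^{(i)})\|_2$. This proves the residual bound. ∎

### C. Convergence of the Clipped GN Iterations with Bounded Initialization

For $\theta\in\Theta$, define
$$
d(u,v):=\sum_{j=0}^\infty|F^j(u)-F^j(v)|,\qquad \Gamma_\rho:=\frac{C_\rho}{1-c_\rho}.
$$
The sum is finite by Lemma 3.1, so $d$ is a metric on $\mathbb R^n$ with $d(u,v)\ge|u-v|$. Shifting the index and summing (4) give, respectively,
$$
d(F(u),F(v))=d(u,v)-|u-v|\qquad\text{for all }u,v, \tag{8}
$$
$$
d(u,v)\le\Gamma_\rho|u-v|\qquad\text{for }u,v\in\mathbb B_\rho. \tag{9}
$$

We can now prove the main theorem. Its special case (3) gives [1, Theorem 3.3].

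**Theorem 3.2.** Fix $\rho>0$ with $\Omega\subset\mathbb B_\rho$. There is a uniform constant $\Gamma\ge1$, depending on $\rho$, with the following property. If all $\xi_k^{(0)}\in\mathbb B_\rho$ and all $|B_k^{(i)}|\le a_*:=1/(4\Gamma^2)$, then the iteration (2) satisfies
$$
\|e^{(i+j)}\|_\infty\le\Gamma\Big(1-\frac1{2\Gamma}\Big)^j\|e^{(i)}\|_\infty,\qquad i,j\ge0. \tag{10}
$$
In particular, with $b:=\lceil2\Gamma\ln(2\Gamma)\rceil$ and any $\bar L\ge1$, we have for all $i\ge0$
$$
\|e^{(i+b)}\|_\infty\le\tfrac12\|e^{(i)}\|_\infty,\qquad
\|e^{(i)}\|_\infty\le(2\bar L+1)^{b-1}2^{-\lfloor i/b\rfloor}\|e^{(0)}\|_\infty. \tag{11}
$$

*Proof.* Set
$$
D:=2\rho\,\Gamma_\rho,\qquad \Gamma:=\Gamma_{2D},\qquad \sigma:=1-\frac1{2\Gamma},\qquad E_i:=\max_{0\le k\le T}d(\xi_k^{(i)},x_k).
$$
By (8) and (9), $|x_k|\le d(x_k,0)\le d(x_0,0)\le D/2$ and $d(\xi_k^{(0)},0)\le D/2$. Hence $E_0\le D$.

*One step.* Suppose $E_i\le D$, and write $\xi_k:=\xi_k^{(i)}$ and $\xi_k^+:=\xi_k^{(i+1)}$. We show by induction on $k$ that $d(\xi_k^+,x_k)\le\sigma E_i$. This is trivial for $k=0$. If it holds for some $k<T$, then $\xi_k$ and $\xi_k^+$ both lie within $E_i$ of $x_k$, so (2) gives
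$$
|\xi_{k+1}^+-F(\xi_k)|\le2a_*E_i\le D/2 .
$$
By (8), $F(\xi_k)$ lies within $E_i$ of $x_{k+1}$. Thus $x_k$, $\xi_k$, $F(\xi_k)$, and $\xi_{k+1}^+$ all belong to $\mathbb B_{2D}$, where (9) holds with the constant $\Gamma$. By the triangle inequality, (8), and (9),
$$
\begin{aligned}
d(\xi_{k+1}^+,x_{k+1})&\le d\big(\xi_{k+1}^+,F(\xi_k)\big)+d\big(F(\xi_k),F(x_k)\big)\\
&\le2a_*\Gamma E_i+\Big(1-\frac1\Gamma\Big)E_i=\sigma E_i .
\end{aligned}
$$
This completes the induction, and so $E_{i+1}\le\sigma E_i\le D$.

*Rate.* The step therefore applies for every $i$, and all iterates lie in $\mathbb B_{2D}$. Consequently,
$$
\|e^{(i+j)}\|_\infty\le E_{i+j}\le\sigma^jE_i\le\Gamma\sigma^j\|e^{(i)}\|_\infty,
$$
which is (10). The bounds (11) follow because $\sigma^b\le\Gamma\sigma^b\le\Gamma\exp(-b/(2\Gamma))\le\frac12$ and $\Gamma\le b\le3^{b-1}$. ∎

**Remark 3.1.** The metric $d$ is never computed by the solver. The proof uses only that $F$ is continuously differentiable and that $|B_k^{(i)}|\le a_*$. It therefore also covers the Jacobi iteration $B_k^{(i)}=0$, diagonal Jacobian approximations [4] clipped at $a_*$, and warm starts in $\mathbb B_\rho$.

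**Remark 3.2.** Since $\|e^{(i)}\|_\infty\le\sigma^iD$, the iterates lie in the neighborhood of Theorem 3.1 as soon as $i\ge2\Gamma\ln(D/\eta)$. From then on, full GN steps converge quadratically. This switching time is uniform.

### D. Errors in the Policy Gradient

Let $l(x,\theta)=q(x)+\pi(x,\theta)^\top R\,\pi(x,\theta)$, where $q$ is smooth and positive definite and $R\succ0$. Define
$$
\mathcal J:=\sum_{k=0}^\infty l(x_k,\theta),\qquad \mathcal J_T:=\sum_{k=0}^Tl(x_k,\theta).
$$
The four functions
$$
P:=\nabla_\theta\pi,\qquad w:=2R\pi,\qquad G:=\nabla_\theta F=gP,\qquad h:=\nabla_xl
$$
vanish at $x=0$ and are uniformly Lipschitz on $K$. Along an estimate $s$, the method of [1] computes the costates $\phi_k=h(\xi_k)+\nabla F(\xi_k)^\top\phi_{k+1}$ from $\phi_{T+1}=0$, and returns
$$
H_T(s):=\sum_{k=0}^T\big(P(\xi_k)^\top w(\xi_k)+G(\xi_k)^\top\phi_{k+1}\big).
$$
The following result is [1, Theorem 3.4].

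**Theorem 3.3.** Let $c$ be as in (5) and $\eta$ as in Theorem 3.1. There are uniform constants $C_J$ and $C_D$ such that

(i) $|\nabla_\theta\mathcal J-\nabla_\theta\mathcal J_T|\le C_J(T+1)c^{2T}$;

(ii) $|H_T(s)-\nabla_\theta\mathcal J_T|\le C_D\|s-s^*\|_2$ whenever $\|s-s^*\|_2\le\eta$.

*Proof.* All implied constants below are uniform.

(i) By the chain rule and (5),
$$
S_k:=\frac{\partial x_k}{\partial\theta}=\sum_{j<k}\nabla F^{k-1-j}(x_{j+1})\,G(x_j)=\mathcal O(kc^k).
$$
The gradient of the $k$th cost term is therefore
$$
S_k^\top h(x_k)+P(x_k)^\top w(x_k)=\mathcal O\big((k+1)c^{2k}\big).
$$
The cover in the proof of Lemma 3.1 is open, so bounds of this form hold on a neighborhood of $\Theta$. Hence $\mathcal J$ may be differentiated termwise. Summing over $k>T$ gives (i).

(ii) Let $\mathbf P,\mathbf w,\mathbf G,\mathbf h$ stack the values of $P,w,G,h$ at the points $\xi_k$. The ranges are $0\le k\le T$ for $\mathbf P$ and $\mathbf w$, $0\le k<T$ for $\mathbf G$, and $1\le k\le T$ for $\mathbf h$. The costate recursion reads $J(s)^\top(\phi_1,\dots,\phi_T)=\mathbf h$, so
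$$
H_T(s)=\mathbf P^\top\mathbf w+\mathbf G^\top J(s)^{-\top}\mathbf h. \tag{12}
$$
Differentiating $r(s^*)=0$ in $\theta$ gives $\partial s^*/\partial\theta=J(s^*)^{-1}\mathbf G(s^*)$. Hence $H_T(s^*)=\nabla_\theta\mathcal J_T$.

It remains to show that $H_T$ is uniformly Lipschitz on the ball $\|s-s^*\|_2\le\eta$. Each stack is uniformly Lipschitz there in $\|\cdot\|_2$. Its norm is $\mathcal O(|x_0|+\|s\|_2)$, which is $\mathcal O(1)$ by (5). By (6), the factor $J^{-1}$ is bounded by $M$. It is also $LM^2$-Lipschitz, because
$$
J(s)^{-1}-J(s')^{-1}=J(s)^{-1}\big(J(s')-J(s)\big)J(s')^{-1}.
$$
Products of bounded Lipschitz maps are Lipschitz, so (12) gives (ii). ∎

## IV. Numerical Example

We compare the constants produced by the two proofs for the scalar loop $F(x)=0.99x$. Here we may take $C_\rho=1$ and $c_\rho=0.99$, so $\Gamma=100$. Theorem 3.2 allows the cap $a_*=2.5\times10^{-5}$ and gives the rate $0.995$ with prefactor $100$.

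The proof in [1] needs a block length $b$ with $0.99^b\le1/4$, so $b\ge138$. It gives about the same rate. However, its prefactor is at least $3^{137}$, and its cap is at most $1/(16\,b\,3^{b-1})<10^{-68}$. These losses come from the growth allowed within a block.

Our cap is still conservative. Neither proof covers the much larger cap used in the experiments of [1].

## V. Conclusions

On bounded sets, a smooth closed loop that is GAS and LES contracts the summed distance between orbits, uniformly over a compact parameter set. A sufficiently clipped GN step is a small perturbation of this contraction. This gives a short proof of the horizon-independent rate of Nguyen and Cui and extends it to bounded initial guesses and arbitrary small correction matrices. Guarantees for large caps would have to use how well these matrices approximate the Jacobians, which the present argument ignores.
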